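# Sharp thresholds for non-adaptive group testing of an epidemic on a contact network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srinivasavaradhan, Nikolopoulos, Fragouli and Diggavi showed that non-adaptive group testing needs $\Omega(\min\{N,Np_{\min}\log N\})$ tests when $N$ individuals are infected independently. They deduced order-optimal daily testing for a discrete-time block model with comparable transmission probabilities, and left the continuous-time SIR network model open. In that model the infections are dependent.

We remove the independence assumption and find the leading constant. Consider a continuous-time SIR epidemic on any weighted network with bounded total contact rates. Let $p_i$ be the probability that individual $i$ is infected when samples are taken, and let $k=\sum_i p_i\to\infty$. We prove that every design with at most $(1-\varepsilon)\sum_i\min\{1,p_i\ln k/(\ln2)^2\}$ tests fails with probability tending to one. The bound is asymptotically exact when $k\ge N^{0.41}$, and order-optimal when $k\ge N^{\Omega(1)}$. For the block model we obtain the daily threshold in closed form.

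## I. Introduction

Testing a population every day and isolating the positives can contain an epidemic, and pooling samples reduces the cost. How many pooled tests does it take to find all of a day's infections?

Srinivasavaradhan et al. [1] studied this question in a discrete-time SIR block model, where a day's new infections are independent given the previous day. For independent priors $p_i\le1/2$, their Theorem 2 gives the lower bound $\Omega(\min\{N,Np_{\min}\log N\})$. Known designs match it when $p_{\max}=O(p_{\min})$. Their Theorem 3 ensures this when transmission within and between communities differs by a bounded factor.

Independence holds there because nobody can both catch and transmit the disease between two tests. In continuous time, whole transmission chains fit between two tests, and some of their members recover unseen. The closing question of [1] is how the results carry over to the continuous-time SIR network model [2].

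Our main conclusion is that the answer is governed by the marginal risks, through

$$\Psi=\sum_{i=1}^N\min\Big\{1,\ \frac{p_i\ln k}{(\ln2)^2}\Big\},\qquad k=\sum_{i=1}^Np_i. \tag{1}$$

We first give a general criterion for such a lower bound under dependent priors (Theorem 1). We then show that existing designs, combined with individual tests for those at high risk, achieve $\Psi$ when $k\ge N^{\theta^*}$ (Theorem 2). Here $\theta^*=\ln2/(1+\ln2)\approx0.409$.

Our main result (Theorem 3) is that $\Psi$ is a lower bound for the SIR epidemic on every network with bounded rates, whenever $k\to\infty$. Compared with [1], it allows dependence, uses every risk rather than the smallest, has the exact constant in the range above, and shows that the error tends to one. Finally, we evaluate the threshold on each day of the block model (Corollary 2). For general networks with $k<N^{\theta^*}$, we do not determine the constant.

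Section II reviews related work, Section III gives the setup, Section IV contains the results, and Section V lists open questions.

## II. Related Work

For i.i.d. priors, the exact threshold is due to Coja-Oghlan et al. [3] and Bay, Price and Scarlett [4]. Their converses find *disguised* individuals using the FKG inequality, an idea of Mézard, Tarzia and Toninelli [5] and Aldridge [6]. We follow that plan. Our device of revealing a superset of the infections is related to the dilution argument of [3]. Independent non-identical priors are treated in [1], [7]; our subject is dependence.

Dependent infections have been studied for families [8], for adaptive testing on networks and hypergraphs [9], [10], for Markov priors [11], and for restricted or locally clustered supports [12], [13]. The converses that we know in these settings are of counting or entropy type. The entropy of the infected set is at most $k\log_2(eN/k)$. If $k=N^{1-o(1)}$ and all risks are $O(1/\ln k)$, then $\Psi$ exceeds this by an unbounded factor.

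Arasli and Ulukus [14] study dynamic group testing with a fixed daily capacity. Their goal is to control the spread rather than to identify every infection.

## III. Preliminaries and problem formulation

### A. Preliminary: results from static group testing

Let $\mathcal D\subseteq[N]$ be the random infected set and $p_i=\mathbb P(i\in\mathcal D)$. A test is a subset of $[N]$, and it is positive if it meets $\mathcal D$. A design consists of $T$ tests fixed in advance and a decoder. It succeeds if it outputs $\mathcal D$ exactly. An individual is *disguised* if each of its tests contains another infected individual.

All limits are taken as $k\to\infty$, and "w.h.p." means with probability $1-o(1)$. We write

$$L=\ln k,\qquad \ell=\lceil\ln L\rceil,\qquad \rho=(\ln2)^2/L,\qquad M=\lceil L^5\rceil.$$

Thus $\rho\Psi=\sum_i\min\{p_i,\rho\}$ lies between $\rho k$ and $k$. For a vector $w$ and a set $F$, let $w(F)=\sum_{i\in F}w_i$.

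We call $T_0$ a *strong lower bound* if, for each fixed $\varepsilon\in(0,1)$, every sequence of designs with $T\le(1-\varepsilon)T_0$ has success probability $o(1)$. By averaging, it suffices to check deterministic designs. We call $T_0$ the *sharp threshold* if, in addition, some design with at most $(1+\varepsilon)T_0$ tests succeeds w.h.p.

**Lemma 1** ([4, Theorem 2.1], building on [3]). *Let $n$ items be infected independently with probability $\bar k/n\le1/2$, where $\bar k\to\infty$. For each fixed $\delta>0$, some design succeeds w.h.p. with at most*
$$(1+\delta)\max\{\bar k\log_2(n/\bar k),\ \bar k\ln\bar k/(\ln2)^2\}$$
*tests.*

A *coin* is a Bernoulli variable, with value 1 called heads. We use three standard tools [15], [16].

- *Harris's inequality.* Increasing events of independent coins are positively correlated.
- *The Efron–Stein inequality.* For a function $X$ of independent coins, $\operatorname{Var}X\le\mathbb E\sum_e(X-X_e)^2$, where $X_e$ is its value with coin $e$ set to tails.
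- *The Mecke formula.* In an expected sum over tuples of distinct points of a Poisson process, the remaining points may be replaced by an independent copy of the process.

### B. Continuous-time SIR network model

Add a permanently infected vertex $0$ to represent imported infections. An infected $u$ contacts $v$ at rate $\beta_{uv}$, and the contact infects $v$ if $v$ is susceptible. An infected $v\in[N]$ recovers at rate $\gamma_v$, after which it is immune and tests negative.

At time $0$ a fixed set $S\subseteq[N]$ is infected and the other individuals are susceptible. The set $\mathcal D$ consists of the individuals infected at time $1$. We assume that, for some constant $A\ge1$ and all $v\in[N]$,

$$\sum_{u\ge0}\beta_{uv}\le A,\qquad \sum_u\beta_{vu}\le A,\qquad 1/A\le\gamma_v\le A. \tag{2}$$

The vertices in $S\cup\{0\}$ are the *roots*. We may set $\beta_{uv}=0$ when $v$ is a root or $u=v$.

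The epidemic has two standard constructions. In the *clock construction*, contacts and recoveries follow independent Poisson clocks in real time.

In the *age construction*, each individual has an independent exponential infectious period. Contacts $(u,v,x)$ form a Poisson process of intensity $\beta_{uv}\,dx$, where the age $x\in[0,1]$ is the time since $u$ was infected. A contact is *effective* if its age does not exceed the infectious period of $u$. A *chain* is a sequence of contacts tracing a self-avoiding path from a root, and its *length* is the sum of its ages. Up to time 1, the infection time of $v$ is the length of the shortest effective chain to $v$.

Let $B=(\beta_{uv})_{u,v\ge0}$, and let $f_0$ be the indicator row vector of the roots. Put

$$f_d=f_0B^d,\qquad \nu(t)=f_0e^{tB},\qquad \nu=\nu(1),\qquad k_0=|S|+\sum_v\beta_{0v}.$$

The expected number of $d$-step chains to $v$ of length at most $t$ is at most $f_d(v)t^d/d!$. Hence $v$ is infected at time $t$ with probability at most $\nu_v(t)$. Its expected infection rate at that time is at most $(\nu(t)B)_v=\nu_v'(t)$. By (2),

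$$f_d(v)\le A^d,\qquad \sum_{v\ge1}f_d(v)\le A^dk_0. \tag{3}$$

### C. The dynamic testing problem formulation

We keep the protocol of [1]. Samples are taken at times $0,1,2,\dots$, and results take one day. Those found positive at time $t-1$ are isolated at time $t$, just before the next samples are taken.

Suppose that earlier rounds were decoded correctly, and condition on the state at time $t-1$. After deleting isolated and recovered individuals, round $t$ is the model above, with $S$ the previous positives. The only difference is that members of $S$ need not be identified again. This changes the number of tests by at most $|S|$.

## IV. Main results

- First, we prove a strong lower bound for priors that contain a hidden tree structure (Theorem 1). It rests on a bound for the value of a single test (Lemma 2).
- Second, we match the bound using existing designs (Theorem 2).
- Finally, we construct the hidden structure inside an SIR epidemic (Theorem 3).

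### A. Results on static group testing with dependent priors

Suppose each individual has a set of coins, and call it *active* when all these coins are heads. The assignment is *laminar* if, for any two coins, the sets of individuals using them are nested or disjoint. The main example has a coin on each edge of a forest, with each vertex using the path from its root.

For $s\ge1$ and $y\in[0,1]$, let $\phi_s(y)=\min\{s,-\ln(1-y)\}$. By convexity of $-\ln(1-y)$,

$$\phi_s(y)\le \frac{s\,y}{1-e^{-s}}\le(s+1)y. \tag{4}$$

**Lemma 2** (Value of one test). *Consider a laminar assignment of independent coins. Let individual $i$ be active with probability $\pi_i\in(0,r]$, where $r\le1/4$. Let $c_i$ be the probability that $i$ is the only active individual. Then*
$$\sum_i\pi_i\,\phi_s(c_i/\pi_i)\le(\ln2)^2+O(rs).$$

The proof is in Appendix A.

The next definition has two kinds of individuals. Candidates carry the weight that determines the constant. Reserves keep a test from being very likely to hold only one infected individual.

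**Definition 1** (Scaffold). Let $w_i\in[0,\rho]$ be fixed weights. A *scaffold* for $\mathcal D$ consists of a random variable $Z$ and the following objects determined by $Z$:

- a finite family of coins, whose values are independent given $Z$;
- a set of individuals called *candidates*, each with a set of coins;
- a set $\mathcal Q$ of individuals called *reserves*, each with a set of coins.

An individual may have both roles, with a different coin set in each. Let $V$ be the set of active candidates and $V'$ the set of active reserves. We require the following for some $1\le m=k^{o(1)}$, $1\le s=o(L)$ and $r=o(1/s)$.

- **(S1)** $V\cup V'\subseteq\mathcal D$. Whenever $i\in F$, we have $\mathbb P(\mathcal D=F,\ i\in V)\le m\,\mathbb P(\mathcal D=F\setminus\{i\})$.
- **(S2)** The assignment of coins to candidates is laminar.
- **(S3)** Given $Z$, each candidate is active with probability at most $r$, and each reserve with probability at least $e^{-s}$.
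- **(S4)** W.h.p., each coin set has at most $m$ coins, and each coin belongs to at most $m$ coin sets.
- **(S5)** Any fixed set that meets $V$ with probability at least $L^{-3}$ meets $\mathcal Q$ with probability at least $1-k^{-3}$.
- **(S6)** $\mathbb E\big||V\cap F|-w(F)\big|=o(w(F))$, uniformly over fixed sets with $w(F)\ge m$.

**Theorem 1.** *Suppose $\mathcal D$ has a scaffold whose total weight $W=\sum_iw_i$ satisfies $k^{1-o(1)}\le W\le k$. Then $W/\rho$ is a strong lower bound.*

*Proof.* Fix a design with $T\le(1-\varepsilon)W/\rho$, so that $T=O(LW)$. Put $\xi=\varepsilon/20$ and $\Delta=k^{2\xi}$.

*Step 1: large tests.* Call a test $\tau$ *heavy* if $w(\tau)>k^\xi$, and *light* otherwise. In each heavy test, fix $\lfloor k^\xi/(2m)\rfloor$ disjoint subsets of weight at least $m$. By (S6), each meets $V$ with probability $1-o(1)$. There are at most $k^2$ such subsets, so by (S5) they all contain reserves w.h.p.

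By (S4), each heavy test then has $k^{\xi-o(1)}$ reserves with disjoint coin sets. These are active independently, each with probability at least $e^{-s}=k^{-o(1)}$. Chernoff's bound and a union bound show that w.h.p. every heavy test contains two infected individuals.

Let $J_0$ be the set of individuals in at most $\Delta$ light tests. Double counting gives $w([N]\setminus J_0)\le Tk^\xi/\Delta=o(W)$. In Steps 2–4, a "test" means a nonempty intersection of a light test with $J_0$.

*Step 2: nearly individual tests.* Call $\tau$ *thin* if it has a member $i_\tau$ such that $\tau\setminus\{i_\tau\}$ meets $V$ with probability at most $2L^{-3}$. Otherwise call it *thick*. Let $T_1$ and $T_2$ be the numbers of thin and thick tests. Obtain $J$ from $J_0$ by deleting one such $i_\tau$ for each thin test. Then

$$w(J)\ge W-\rho T_1-o(W)\ge\rho T_2+(\varepsilon-o(1))W. \tag{5}$$

Order the members of a thick test, and take the shortest initial segment that meets $V$ with probability at least $L^{-3}$. The rest of the test also meets $V$ with probability at least $L^{-3}$, since otherwise the last member of the segment would make the test thin. By (S5), w.h.p. every thick test contains two distinct reserves.

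*Step 3: many candidates have low cost.* Put $\pi_i=\mathbb P(i\in V\mid Z)$, and omit individuals with $\pi_i=0$ from the sums below. For $i\in J\cap\tau$, let $y_{i\tau}=\mathbb P(V\cap\tau=\{i\}\mid i\in V,Z)$. Define the cost

$$\kappa_i=\sum_{\text{thick }\tau\ni i}\phi_s(y_{i\tau})+\sum_{\text{thin }\tau\ni i}\phi_L(y_{i\tau}).$$

By Lemma 2, each thick test contributes at most $(\ln2)^2+o(1)$ to $\sum_{i\in J}\pi_i\kappa_i$. By (4), a thin test contributes at most
$$(L+1)\,\mathbb P(V\text{ meets }\tau\setminus\{i_\tau\}\mid Z),$$
which has mean $O(L^{-2})$. By Markov's inequality, w.h.p.

$$\sum_{i\in J}\pi_i\kappa_i\le L\rho T_2+o(LW).$$

By (S6) and Jensen's inequality, $\pi(J)=w(J)+o(W)$ w.h.p. Together with (5), this gives

$$\sum_{i\in J}\pi_i(L-\kappa_i)\ge(\varepsilon-o(1))LW.$$

Let $J^*=\{i\in J:\kappa_i\le(1-\varepsilon/2)L\}$. The left side is at most $L\pi(J^*)+(\varepsilon/2)L\pi(J)$. Hence $\pi(J^*)\ge\varepsilon W/3$ w.h.p.

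*Step 4: many candidates are disguised.* Condition on a value of $Z$ for which (S4) and the conclusions of Steps 2 and 3 hold. Let $X$ count those $i\in V\cap J^*$ for which every test containing $i$ has another member in $V\cup V'$.

Given $i\in V$, the coins are still independent, and no reserve has become less likely to be active. A thick test containing $i$ therefore has another active member with probability at least $\max\{1-y_{i\tau},e^{-s}\}$. For a thin test the probability is at least $1-y_{i\tau}$, and the cap in $\phi_L$ is not reached because $\kappa_i<L$. Harris's inequality gives

$$\mathbb EX\ge\sum_{i\in J^*}\pi_ie^{-\kappa_i}\ge k^{\varepsilon/2-o(1)}.$$

Setting one coin to tails deactivates at most $m$ individuals, who lie in at most $m\Delta$ tests. An individual stops being counted only if it is one of these, or if it is left as the sole active member of one of these tests. Thus $0\le X-X_e\le m(\Delta+1)$.

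Each counted individual is certified by at most $m(\Delta+1)$ coins, namely its own and those of one other active member per test. Thus $\sum_e(X-X_e)\le m(\Delta+1)X$. The Efron–Stein inequality gives

$$\operatorname{Var}X\le m^2(\Delta+1)^2\,\mathbb EX=k^{\varepsilon/5+o(1)}\,\mathbb EX.$$

So $X\ge k^{\varepsilon/3}$ w.h.p. With Step 1, the event $\mathcal E$ that at least $k^{\varepsilon/3}$ members of $V$ are disguised in the original design holds w.h.p.

*Step 5: decoding fails.* Consider the pairs $(F,i)$ such that the decoder succeeds on the infected set $F$, and $i\in F$ is disguised under $F$. The set $F\setminus\{i\}$ gives the same results as $F$. Correctly decoded sets give distinct results, so the map $(F,i)\mapsto F\setminus\{i\}$ is injective. By (S1),

$$k^{\varepsilon/3}\,\mathbb P(\text{success},\mathcal E)\le\sum_{(F,i)}\mathbb P(\mathcal D=F,\ i\in V)\le m\sum_{(F,i)}\mathbb P(\mathcal D=F\setminus\{i\})\le m.$$

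Since $m=k^{o(1)}$, the success probability tends to zero. ∎

A first application is the family model of [8]. The population is partitioned into families, each exposed independently with its own probability. Each member of an exposed family is infected independently with its own probability, which we assume is at most $1/2$. Nobody else is infected. Families of size one give the priors of [1].

**Corollary 1.** *If all families have size at most $m_0=k^{o(1)}$, then $\Psi$ is a strong lower bound.*

*Proof.* Write each exposure or infection indicator, of mean $x$, as the product of a bit of mean $\min\{1,Mx\}$ and an independent coin of mean $\max\{x,1/M\}$. Let $Z$ consist of the bits. An individual whose two bits equal 1 is a reserve, with its two coins. It is also a candidate, with those coins and a further private coin of mean $\min\{1,\rho/p_i\}$.

Take $w_i=\min\{p_i,\rho\}$, $m=m_0L$, $r=\rho$ and $s=2\ln M$. Deleting an individual from an infected set does not decrease its probability, which gives (S1). Conditions (S2) and (S4) are immediate. For (S3), a candidate either has a coin of mean $1/M$ or is active with probability $w_i$, and a reserve is active with probability at least $M^{-2}$.

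The set $\mathcal Q$ stochastically contains the union of $M$ independent copies of $\mathcal D$. Since $(1-L^{-3})^M\le k^{-3}$, (S5) follows. Finally, $|V\cap F|$ has mean $w(F)$ and variance at most $m_0w(F)$, which gives (S6). ∎

For independent priors with $k\ge N^{\Omega(1)}$, this contains Theorem 2 of [1]. For $k\le\sqrt N$, the bound of that theorem already has the order of the counting bound for the i.i.d. prior $p_{\min}$.

### B. Performance of existing non-adaptive algorithms under dependent priors

The next result needs only upper bounds on the risks.

**Theorem 2.** *Let $\mathbb P(i\in\mathcal D)\le p_i\le1$, and define $k$ and $\Psi$ by (1). Suppose that $\operatorname{Var}|\mathcal D\cap F|\le k^{1+o(1)}$ uniformly in $F$. Let $n\ge5k$ be an integer such that a fixed set of at most $n$ individuals contains $\mathcal D$ w.h.p.; the choice $n=5N$ is always allowed. Then, for each fixed $\varepsilon>0$,*
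$$(1+\varepsilon)\lambda\Psi\quad\text{tests suffice w.h.p., where}\quad \lambda=\max\Big\{1,\ \frac{\ln2\cdot\ln(n/k)}{\ln k}\Big\}.$$
*The design is randomized and depends only on the $p_i$, on $n$ and on the fixed set.*

*Proof.* Test the members of $H=\{i:p_i>\rho\}$ individually. Let $k'=\sum_{i\notin H}p_i$, so that $\Psi=|H|+k'/\rho$. Fix a small $\delta>0$ and put $\bar k=k'+2\delta\rho\Psi$. Then $\bar k\le2k$ and $\ln\bar k=L+o(L)$.

Take the design of Lemma 1 for $n$ and $\bar k$. We may use its maximum a posteriori decoder, which returns the first set explaining the results, in order of size and then lexicographically.

The sets decoded correctly are closed under taking subsets, as observed in [1, Lemma 3]. Indeed, suppose $F'$ precedes $F$ and gives the same results, and let $j\notin F$. Then $F'\cup\{j\}$ precedes $F\cup\{j\}$ and gives the same results.

Map the members of the fixed set outside $H$ to the $n$ items by a uniformly random injection. Given its size, the image of the infected set is uniform. By Chebyshev's inequality, this size is w.h.p. at most $k'+\delta\rho\Psi$, while the i.i.d. set in Lemma 1 is w.h.p. at least that large. The two can thus be coupled so that the first lies in the second w.h.p., and decoding succeeds w.h.p.

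The number of tests is at most $|H|+(1+\delta+o(1))\lambda\bar k/\rho$. This is at most $(1+\varepsilon)\lambda\Psi$ for small $\delta$. ∎

If $k\ge N^{\theta^*}$, then $n=5N$ gives $\lambda=1+o(1)$. In particular, Corollary 1 is sharp in that range.

### C. Dynamic testing on a contact network

We need two estimates for the model of Section III-B. They are proved in Appendix B.

**Lemma 3.** *For every $v\in[N]$, $e^{-2A}\nu_v\le p_v\le\nu_v$. Consequently $k_0=O(k)$.*

**Lemma 4.** *Uniformly over $w\in[0,1]^N$, $\operatorname{Var}w(\mathcal D)=O\big(1+L\sum_iw_ip_i\big)$.*

**Theorem 3** (Main theorem). *Consider the continuous-time SIR epidemic on any sequence of networks satisfying (2), with $k\to\infty$.*

*(i) $\Psi$ is a strong lower bound, even when the network, the rates and $S$ are known.*

*(ii) $\Psi$ is the sharp threshold if $k\ge N^{\theta^*}$. It is also the sharp threshold, for all $k\to\infty$, if there are no imports and each individual has a bounded number of out-neighbors.*

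*(iii) If $k\ge N^{\Omega(1)}$, the optimal number of tests is $\Theta(\Psi)$.*

To build a scaffold, we mix the true contacts with decoys and reveal the mixture. There are enough decoys to make each revealed chain unlikely to be genuine, unless it ends at a high-risk individual. Each individual nevertheless receives so few decoys that its true chain of infection usually remains the shortest.

*Proof of (i).* We use repeatedly that $\sum_{d\ge\ell}A^d/d!$ is smaller than every fixed negative power of $L$.

*Weights.* Call $i$ *regular* if $p_i>0$ and $\sum_{d>\ell}f_d(i)/d!\le\nu_i/L$. By (3) and Lemma 3, the other individuals have total risk at most
$$Lk_0\sum_{d>\ell}A^d/d!=o(k/L).$$
Set $w_i=\min\{p_i,\rho\}$ for regular $i$, and $w_i=0$ otherwise. Then $W=(1-o(1))\rho\Psi$, so it suffices to construct a scaffold with these weights.

*The epidemic until time $t_1$.* Let $\eta=1/L$ and $t_1=1-2\eta$. Until $t_1$, use the age construction with infectious periods truncated at 1. A truncated period equals 1 with probability at least $e^{-A}>\eta$. We can therefore write it as $\max\{Y_u,\zeta_u\}$, where $Y_u\in[0,1]$ and $\zeta_u$ is an independent coin of mean $\eta$. Put $Y_0=1$.

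*Decoys.* Let $h_v=\nu_v+1/L$ for $v\ge0$. For large $k$,
$$\sum_uh_u\beta_{uv}\le\sum_{d\ge0}\frac{f_{d+1}(v)}{d!}+\frac AL\le\ell\nu_v+\frac{A+1}L\le\ell h_v.$$
Generate *decoys* $(u,v,x)$, with $x\in[0,1]$, as an independent Poisson process of intensity $\beta_{uv}\,g(u,v,x)\,dx$, where
$$g(u,v,x)=\ell^{-3}\,\frac{h_u}{h_v}+\ell^{-1/2}\,\mathbf 1\{x\le\ell^{-2/3}\}.$$
Decoys do not affect the epidemic. For every $v$,

$$\mathbb E[\text{number of decoys pointing to }v]\le\ell^{-2}+A\ell^{-7/6}. \tag{6}$$

Let $\mathcal U$ be the unlabeled union of the effective contacts and the decoys with $x\le Y_u$. Chains in $\mathcal U$ are defined as before. Shortest chains are almost surely unique, and they form a forest.

*The epidemic after time $t_1$.* By the Markov property, we may continue with fresh clocks. We generate the contacts in $[t_1,1-\eta]$ as follows. Give each pair $(u,v)$ a Poisson$(M\beta_{uv})$ number of *tickets*, with independent uniform labels in $[0,M]$. A ticket with label $x\le\eta$ is a contact at time $t_1+x$.

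Call $u$ *quiet* if its recovery clock does not ring in $[t_1,1]$ and its outgoing contact clocks do not ring in $[1-\eta,1]$. This has probability $1-O(\eta)$.

*Coins.* Let $Z$ consist of the $Y_u$, the set $\mathcal U$ and the numbers of tickets. Given $Z$, the following variables are independent.

- Each point of $\mathcal U$ with $x\le Y_u$ has a coin recording whether it is a genuine contact. Its mean is $1/(1+g(u,v,x))$.
- Each $\zeta_u$ has conditional mean at least $\eta e^{-A}$. It equals 1 if $\mathcal U$ has a point from $u$ with $x>Y_u$. The absence of such points has probability at least $e^{-A}$ when $\zeta_u=1$.
- The ticket labels and the quietness coins keep their original laws.
- Each regular $i$ gets an auxiliary *thinning coin* of mean $w_i/p_i$.

*Candidates.* A regular $i$ is a candidate if its shortest chain in $\mathcal U$ has at most $\ell$ steps, every step $(u,v,x)$ has $x\le Y_u$, and its length $\sigma_i$ satisfies $0\le t_1-\sigma_i<Y_i$. Its coins are the genuineness coins of this chain, its quietness coin and its thinning coin. This assignment is laminar, so (S2) holds.

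*Reserves.* The reserves are the individuals within $\ell$ steps of a root in the directed graph of tickets. Fix a breadth-first forest of this graph, and one ticket on each forest edge. The coin of an edge entering depth $d$ is heads if that ticket's label lies in $((d-1)\eta/\ell,\ d\eta/\ell)$. A reserve uses the edge coins on its path from the root. It also uses $\zeta_u$ and the quietness coin of every individual $u$ on that path.

*Verification of (S1).* If a candidate $i$ is active, its chain is effective. Since $\mathcal U$ contains all effective contacts, it is the shortest effective chain. So $i$ is infected at time $\sigma_i$, is still infected at $t_1$, and stays infected until time 1.

If a reserve is active, nobody on its path recovers by time 1. The contacts along the path occur in order after $t_1$, so the reserve is infected at time 1. Hence $V\cup V'\subseteq\mathcal D$.

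Now fix $i\in F$. Let $E$ be the event that $i$ is infected at time $1-\eta$, its outgoing clocks do not ring afterwards, and $\mathcal D\setminus\{i\}=F\setminus\{i\}$. This event is independent of the recovery clock of $i$ on $[1-\eta,1]$. Therefore
$$\mathbb P(\mathcal D=F,\ i\in V)\le e^{-\gamma_i\eta}\,\mathbb P(E),\qquad \mathbb P(\mathcal D=F\setminus\{i\})\ge(1-e^{-\gamma_i\eta})\,\mathbb P(E).$$
Thus (S1) holds for any $m\ge AL$.

*Verification of (S3).* A reserve has $O(\ell)$ coins, each of mean at least $L^{-O(1)}$, so we may take $s=O(\ell^2)$. We claim that $r=\exp(-\ell^{1/6}/2)$ works, and then $rs\to0$. There are three cases for a candidate $i$.

- If $p_i>L^{-1/2}$, its thinning coin has mean at most $L^{-1/2}\le r$.
- If its chain has at least $2\ell^{2/3}$ steps, then at least $\ell^{2/3}$ of them have age at most $\ell^{-2/3}$, because the length is at most 1. The chain is genuine with probability at most $(1+\ell^{-1/2})^{-\ell^{2/3}}\le r$.
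- Otherwise $h_i=O(L^{-1/2})$ by Lemma 3, while $h\ge1$ at the roots. The chain has fewer than $2\ell^{2/3}$ steps, so one of them has $h_u/h_v\ge\exp(\ell^{1/3}/5)$. That step is genuine with probability at most $\ell^3\exp(-\ell^{1/3}/5)\le r$.

*Verification of (S4).* Consider the multigraph of all age-construction contacts, decoys and tickets. Since $h_u/h_v=O(L)$, each individual's out-degree is Poisson with mean $O(L^5)$. The expected number of individuals within $\ell$ steps of a root is at most $k_0\,O(L^5)^{\ell+1}=k^{1+o(1)}$.

Whether an individual is within this distance does not depend on its own outgoing edges. By the Poisson tail bound, w.h.p. none of these individuals has out-degree above $L^6$.

A coin belonging to $v$, or to an edge entering $v$, is used only by $v$ and its descendants in the two forests, which have depth at most $\ell$. So (S4) holds with $m=L^{7\ell}=k^{o(1)}$.

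*Verification of (S5).* If $V$ meets $F$, the graph of age-construction contacts has a path of at most $\ell$ steps from a root to $F$. The ticket graph is distributed as the union of $M$ independent copies of that graph. Thus a set that meets $V$ with probability at least $L^{-3}$ misses $\mathcal Q$ with probability at most $(1-L^{-3})^M\le k^{-3}$.

*Verification of (S6).* Let $\mathcal D'$ consist of the regular members of $\mathcal D$ whose thinning coins are heads. Then $V\subseteq\mathcal D'$ and $\mathbb E|\mathcal D'\cap F|=w(F)$. By Lemma 4, $\operatorname{Var}|\mathcal D'\cap F|=O(1+Lw(F))$. So (S6) holds with $\mathcal D'$ in place of $V$. It remains to show that, uniformly over regular $i$,

$$\mathbb P(i\in\mathcal D'\setminus V)=o(w_i). \tag{7}$$

The probability that $i$ becomes infected after $t_1$ is at most $\nu_i(1)-\nu_i(t_1)\le(2\eta\ell+1/L)\nu_i$. The probability that it is infected by $t_1$ through a chain of more than $\ell$ steps is at most $\nu_i/L$.

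In the remaining case, $i$ is infected by $t_1$ through a chain $c$ of at most $\ell$ steps. If $i\in\mathcal D'$, then $i\in V$ unless one of the following occurs:

(a) $i$ is not quiet, or $\zeta_u=1$ for some individual $u$ on $c$, including $i$;

(b) the shortest chain to $i$ in $\mathcal U$ contains a decoy.

In case (b), follow that chain from the head of its last decoy until it first meets a vertex of $c$. This is a possibly empty path of contacts, of length at most 1, that uses no contact of $c$.

Now sum over all chains $c$ to $i$ with at most $\ell$ steps and length at most 1, whether effective or not. Their expected number is at most $\nu_i$. By the Mecke formula, the contacts outside $c$ form an independent copy of the contact process. For each $c$, event (a) has probability $O(\ell\eta)$.

By (2), the expected number of individuals with a path of length at most 1 to $c$, using contacts outside $c$, is at most $(\ell+1)e^A$. By (6), the probability that a decoy points to one of them is $O(\ell^{-1/6})$.

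All these exceptional events together have probability $o(\nu_i)$, which is $o(p_i)$ by Lemma 3. They are independent of the thinning coin, so (7) follows. This completes the scaffold, and Theorem 1 gives (i).

*Proof of (ii) and (iii).* By Lemma 4, Theorem 2 applies. The choice $n=5N$ gives (iii) and the first claim of (ii).

For the second claim, (3) shows that w.h.p. no chain of length at most 1 has more than $2L/\ln L$ steps. With bounded degrees, only $k^{1+o(1)}$ individuals are within that distance of $S$. Without imports we may therefore take $n=k^{1+o(1)}$, which gives $\lambda=1$. ∎

We now turn to the continuous-time version of the block model in [1]. Communities have size $C$. The contact rate is $q_1=a/C$ within a community and $q_2=b/N$ between communities, and the recovery rate is $\gamma$. At time 0, individuals are infected independently with probability $p_{\rm init}$, so round 0 is covered by [4].

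**Corollary 2** (Daily threshold). *Fix $a\ge0$, $b,\gamma>0$, $\theta\in[\theta^*,1)$ and a round $t\ge1$. Let $p_{\rm init}=N^{\theta-1}$, $C\to\infty$ and $C=o(N)$. Suppose earlier rounds were decoded correctly. Let $I_j$ be the number of positives of round $t-1$ in community $j$, and let $I=\sum_jI_j$. Define*
$$\hat p_j=e^{-\gamma}\Big[(e^a-1)\frac{I_j}C+e^a(e^b-1)\frac IN\Big],\qquad \hat\Psi=C\sum_j\min\Big\{1,\frac{\hat p_j\ln I}{(\ln2)^2}\Big\}.$$
*Then w.h.p. the state at time $t-1$ is such that $\hat\Psi$ is the sharp threshold for round $t$. It is achieved by a design that uses only the parameters and the previous test results.*

The proof is in Appendix C. We close with three remarks.

**Remark 1.** Theorem 3 of [1] requires $q_1=O(q_2)$ and $Cq_1,Nq_2\le1-1/\sqrt2$. Condition (2) only requires $Cq_1$ and $Nq_2$ to be bounded. In Corollary 2, $q_1/q_2\to\infty$ whenever $a>0$.

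**Remark 2.** In Corollary 2, round $t$ has about $e^{-\gamma}(e^{a+b}-1)I$ infections to find. If $C=o(\ln N)$, the communities with a known case can be tested individually at negligible cost. Then
$$\hat\Psi\sim e^{a-\gamma}(e^b-1)\,\frac{I\ln I}{(\ln2)^2}.$$
This is a fraction $e^a(e^b-1)/(e^{a+b}-1)$ of the i.i.d. threshold for the same number of infections.

**Remark 3.** On a general network, Theorem 3(i) applies to every round, up to the $|S|$ tests noted in Section III-C. The matching design needs the risks, which can depend on recoveries that no test has seen. Corollary 2 shows that these hidden recoveries have no first-order cost in the block model.

## V. Conclusions and open questions

For an SIR epidemic with bounded rates, dependence between infections cannot bring the cost of exact non-adaptive identification below $\Psi$. When $k\ge N^{\theta^*}$, it is asymptotically optimal to test individually everyone whose risk exceeds $(\ln2)^2/\ln k$, and to pool the rest with a design for i.i.d. priors.

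The exact constant for sparser epidemics on general networks remains open, since the entropy of the infected set can then exceed $\Psi$. Our error terms vanish very slowly, so useful finite-size bounds need further work. Noisy tests and unbounded contact rates are also not covered.

## Appendix A: Proof of Lemma 2

Let $z$ be the probability that nobody is active. By Harris's inequality, $z>0$. We first show that

$$\prod_i(1+c_i/z)\le1/z. \tag{8}$$

This is a consequence of the percolation inequality of van den Berg and Kahn [17]. In the laminar case it has a short direct proof.

By continuity, we may assume that each individual has a private coin of mean less than 1, so that all denominators below are positive. We use induction on the number of individuals plus the number of coins. For one individual, (8) is an equality. If the individuals split into two nonempty groups that share no coin, both sides factor.

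Otherwise, laminarity gives a coin used by everyone, say of mean $x$. Let $z'$ and $c_i'$ be the probabilities with this coin removed. Then $z=1-x+xz'$ and $c_i=xc_i'$. Put $\mu=xz'/z\in[0,1]$. The product below is convex in $\mu$, so induction gives
$$\prod_i(1+c_i/z)=\prod_i(1+\mu c_i'/z')\le1-\mu+\mu/z'=1/z.$$
This proves (8).

The probability that nobody other than $i$ is active is $z+c_i$. Harris's inequality gives $c_i\le\pi_i(z+c_i)$. Hence $c_i/\pi_i\le z+r$ and $1+c_i/z\le1/(1-r)$. Using $\ln(1+y)\ge y/(1+y)$ in (8), we obtain
$$\sum_ic_i\le\frac{z\ln(1/z)}{1-r}.$$

If $1-z\le2r$, then by (4) the sum in the lemma is at most $(s+1)(1-z)=O(rs)$.

Otherwise let $G(y)=-\ln(1-y)/y$. Its power series shows that $0\le G'(y)\le1/(1-y)$, so $G(z+r)\le G(z)+2r/(1-z)$. Since $z\ln(1/z)\le1-z$, the sum is at most
$$G(z+r)\sum_ic_i\le\frac{\ln z\,\ln(1-z)+2r}{1-r}.$$
The function $\ln z\,\ln(1-z)$ has maximum $(\ln2)^2$, at $z=1/2$. ∎

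## Appendix B: Auxiliary results for Theorem 3

*Proof of Lemma 3.* The upper bound was shown in Section III-B.

For the lower bound, first suppress recoveries and use the clock construction. Trace backwards from $v$ at time 1. At the most recent contact into the current individual, jump to its source, and stop on reaching a root. By (2), the trace follows a given $d$-step walk from a root, in reverse, with probability at least $e^{-A}/d!$ times the product of its rates. Different walks give disjoint events, and each implies that $v$ is infected. So without recoveries, $v$ is infected by time 1 with probability at least $e^{-A}\nu_v$.

In the age construction, this is the probability that some chain to $v$ has length at most 1. Condition on the contacts and take the shortest such chain. Require each individual on it to remain infectious until its contact on the chain, and $v$ to remain so until time 1. The required durations sum to at most 1, so this has probability at least $e^{-A}$. On this event $v\in\mathcal D$.

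Finally, $k_0\le\sum_{v\ge1}\nu_v\le e^{2A}k$. ∎

*Proof of Lemma 4.* Set $w_0=0$. The conditional expectation of $w(\mathcal D)$, given the state at time $t$, is a martingale of a finite-state Markov chain. Its variance at time 1 is the expected sum of its squared jumps.

Run two copies of the epidemic with the same clocks, from states at time $t$ that differ only at $v$. A disagreement spreads only through a contact from an individual on whom the copies disagree. So a transition of $v$ at time $t$ changes the martingale by at most $(e^{(1-t)B}w)_v$, which is at most $e^A$.

The expected rate of transitions at $v$ is at most $\nu_v'(t)+A\nu_v(t)$. Hence
$$\operatorname{Var}w(\mathcal D)\le e^A\int_0^1(\nu'(t)+A\nu(t))\,e^{(1-t)B}w\,dt=e^A\sum_{d\ge0}\frac{(d+A)\,f_dw}{d!}.$$
By Lemma 3, the terms with $d\le L$ contribute $O(L\sum_iw_ip_i)$. By (3) and $k_0=O(k)$, the other terms contribute $o(1)$. ∎

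## Appendix C: Proof of Corollary 2

We analyze the process in which every earlier round is decoded correctly. Let $K=N^\theta$, and let $S$ be the positives of round $t-1$. Let $p_i$ be the risk at time $t$ given the state at time $t-1$, with $p_i=0$ for those already isolated or recovered.

*Upper bounds on the risks.* During the round, the row vector of infection probabilities satisfies $p'\le p(aP_1+bP_2)-\gamma p$. Here $P_1$ averages within communities and $P_2$ averages over the population. These are commuting projections with $P_1P_2=P_2$, so
$$e^{aP_1+bP_2}=\mathrm{Id}+(e^a-1)P_1+e^a(e^b-1)P_2.$$
Thus $p_i\le\hat p_j$ for each $i\notin S$ in community $j$. Also $C\sum_j\hat p_j=e^{-\gamma}(e^{a+b}-1)I$.

*The bounds are tight in total.* Call a contact made by a non-isolated infected individual *wasted* if its target is not susceptible. Let $\mathcal J$ be the set infected by time $t$ when the same clocks run without recovery or isolation. The expected number of wasted contacts up to time $t$ is at most
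$$t\sum_{u,v}\beta_{uv}\,\mathbb P(u,v\in\mathcal J).$$

Fix a $d$-step time-ordered contact path from an initial case to $u$. For $v$ to lie in $\mathcal J$, it must be reached, using only other contacts, either from another initial case or from one of the $d+1$ vertices of this path. By the Mecke formula, the last sum is at most
$$K\sum_{d\ge0}\frac{(At)^d}{d!}\,e^{At}\big(Ap_{\rm init}+(d+1)\max\{q_1,q_2\}\big)=o(K).$$
So w.h.p. the conditional expected number of wasted contacts during the round is $o(K)$.

Every individual has the same total contact rate, which is $a+b-o(1)$. The expected number $\mu$ of non-isolated infected individuals therefore satisfies
$$\mu'=(a+b-\gamma-o(1))\mu-(\text{expected rate of wasted contacts}).$$
The members of $S$ contribute $e^{-\gamma}I$ to $\mu$ at the end of the round. Hence w.h.p.
$$\sum_{i\notin S}p_i=e^{-\gamma}(e^{a+b}-1)I+o(I+K).$$
Lemma 4 and induction on the round give $I=\Theta(K)$ w.h.p. Thus $C\sum_j\hat p_j-\sum_{i\notin S}p_i=o(I)$.

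*Conclusion.* Every $\hat p_j$ is $\Omega(I/N)$, so $\hat\Psi=\Theta(I\ln I)$. Since $\ln k\sim\ln I$ and $|S|=o(\hat\Psi)$, the estimates above give $\Psi\sim\hat\Psi$. Theorem 3(i) gives the strong lower bound.

For the design, apply Theorem 2 to $\mathcal D\setminus S$, with $n=5N$ and the upper bounds $\min\{1,\hat p_j\}$. These bounds are computed from the previous results. Their sum is $\Theta(N^\theta)$, so $\lambda=1+o(1)$. ∎
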